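# LIMITS OF GRAPHON CROSS-VALIDATION: A LOWER BOUND AT THE DETECTION THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graphon cross-validation seeks a score, computed from one network on $n$ nodes, that differs from the estimation error by a model-independent constant. Cheng et al. (2026) assume that imputing one of $K$ folds changes the estimator by $K^{-\alpha}$ in mean square, and state an accuracy that reaches $1/n$ for $\alpha\ge1/2$. We prove that no score can guarantee this accuracy when $\alpha<1$. For each $\varepsilon>0$, we construct two stable spectral estimators for which every score errs by more than $n^{-(5+\alpha)/6-\varepsilon}$ on some two-block graphon and on some Lipschitz graphon. For estimators that are stable in expectation, this exponent is sharp on the graphons with constant degree $1/2$ that lie within $1/(2\sqrt n)$ of $1/2$. For such estimators on Lipschitz graphons with values in $[1/4,3/4]$, accuracy $n^{-1+o(1)}$ is attainable if and only if $\alpha\ge1$.

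## 1 INTRODUCTION

A graphon estimator usually has to be tuned on the network to which it is fitted. Several ways of splitting that network have been proposed. Chen and Lei (2018) split the nodes, and Li et al. (2020) hold out node pairs and complete the matrix. Wang and Wang (2026) flip edges at random. The guarantees of these methods mainly concern the choice of a rank or a number of communities.

Cheng et al. (2026) pursue a more general guarantee. They replace held-out pairs by random bits and allow any estimator that is stable under this imputation, with exponent $\alpha$. Their Theorem 1 states that the $K$-fold score tracks the loss of the full-data fit with error
$$O_p\big(n^{-1}\vee K^{-(1+\alpha)/2}\vee K^{-\alpha}\big).\tag{1}$$
Their recommended choice $K=n/5$ gives $n^{-\alpha}$ for $\alpha\le1$, and more folds would give $1/n$ whenever $\alpha\ge1/2$. We ask what accuracy is possible if the score can be designed freely.

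Existing lower bounds address other problems. Nachum et al. (2025, 2026) bound the error of $K$-fold cross-validation itself for independent samples. Cai and Guo (2018) study loss estimation in sparse regression, and Luo and Barber (2024) study black-box tests of risk. Closest in spirit, Feldman et al. (2026) use random codes to bound the accuracy of estimating a data-dependent probability from independent samples. For networks, block model parameters cannot be estimated consistently below the Kesten–Stigum detection threshold (Mossel et al., 2015; Banerjee, 2018). That fact alone does not limit validation, since a score need not estimate any parameter. We know of no earlier lower bound for arbitrary scores applied to stable graphon estimators.

We obtain such a bound by approaching the detection threshold. There, imputing a fraction $o(n^{-1/3})$ of the pairs barely changes the law of the network. Yet the resulting change of graphon can reverse the ranking of two stable estimators whose losses differ by far more than $1/n$. This yields the lower bound $n^{-(5+\alpha)/6-\varepsilon}$ for every $\alpha<1$. It holds with independent uniform latent positions, and for scores that know the estimators completely and have unlimited computation. The hard graphons depend on $n$, but a single graphon with countably many blocks gives the same conclusion along a subsequence. In particular, (1) is false as stated. We also give a score that attains the exponent $(5+\alpha)/6$, under stability in expectation, on an infinite-dimensional neighborhood of the Erdős–Rényi graphon containing the hard graphons.

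## 2 MODEL SETUP

Let $\mu_1,\dots,\mu_n$ be independent and uniform on $[0,1]$. Given these positions, the edges $a_{ij}\sim\mathrm{Ber}(p_{ij})$, $i<j$, are independent, with $p_{ij}=f(\mu_i,\mu_j)$. We write $\mathbb P_f$ for this model; total variation distances refer to the law of $\mathbf A=(a_{ij})$ alone.

Put $N=\binom n2$. We identify a symmetric matrix with zero diagonal with a vector indexed by the $N$ pairs $e=\{i,j\}$, and use the Euclidean norm and inner product of $\mathbb R^N$. The centered data and their conditional means are
$$X_e=2a_e-1,\qquad t_e=2p_e-1.$$
A model $M$ maps $\mathbf A$ to an estimate $\hat{\mathbf P}(M|\mathbf A)\in[0,1]^N$. Its loss and the noise level are
$$L(M)=\frac1N\|\hat{\mathbf P}(M|\mathbf A)-\mathbf P\|^2,\qquad \Lambda=\frac1N\sum_ep_e(1-p_e).$$

A *score* $V$ for a candidate set $\mathcal M$ is any family of numbers $V(M)$ computed from $\mathbf A$ and independent randomness. Its error is
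$$\mathrm{Err}(V)=\min_{c\in\mathbb R}\max_{M\in\mathcal M}|V(M)-L(M)-c|.$$
A minimizer $M_V$ of the score satisfies $L(M_V)-\min_ML(M)\le2\,\mathrm{Err}(V)$.

To form $K$ folds, assign each pair to a fold independently and uniformly. Let $\mathbf A^{[-k]}$ be $\mathbf A$ with fold $k$ replaced by independent fair bits. This is the imputation of Cheng et al. with $\theta=1/2$. The debiased fit $\hat{\mathbf P}_k(M)$ is
$$\frac12+\frac{\hat{\mathbf P}(M|\mathbf A^{[-k]})-1/2}{1-1/K},$$
truncated to $[0,1]$. Their measure of instability is
$$Q_K(M)=\max_{k\le K}\frac1N\|\hat{\mathbf P}(M|\mathbf A)-\hat{\mathbf P}_k(M)\|^2.$$

We use two classes of graphons. The class $\mathcal F_{\rm Lip}$ consists of those with values in $[1/4,3/4]$ that are 1-Lipschitz in each variable. The second is
$$\mathcal F_n=\Big\{f:\ \big|f-\tfrac12\big|\le\tfrac1{2\sqrt n},\quad \int_0^1f(x,y)\,dy=\tfrac12\ \text{ for all }x\Big\}.$$

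## 3 RANDOM IMPUTATION NEAR THE DETECTION THRESHOLD

Imputing each pair with probability $w$ changes $f$ into $f^w=\frac12+(1-w)(f-\frac12)$. The following lemma drives both the lower bound and its matching upper bound.

**Lemma 1.** *There is an absolute constant $C$ such that, for every $f\in\mathcal F_n$:*

*(a) the $N\times N$ matrix $\Gamma=\mathbb E_f[tt^T\mid X]$ satisfies $\mathbb E_f\|\Gamma\|_F^2\le Cn^{2/3}$;*

*(b) $\mathrm{TV}(\mathbb P_f,\mathbb P_{f^w})\le C\sqrt{wn^{1/3}}$ for all $w\in[0,1]$.*

The proof, given in the Appendix, uses the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020).

### 3.1 TWO ESTIMATORS THAT CANNOT BE RANKED

Fix $\alpha\in[0,1)$ and $\varepsilon>0$, and set
$$\delta=\min\Big\{\frac\varepsilon9,\frac1{30}\Big\},\qquad \ell=n^{1/3-4\delta},\qquad \Psi=\sqrt{\ell/n},\qquad \gamma=\tfrac14n^{-\alpha/6}.$$
Let $\mathrm{clip}$ denote truncation to $[-1,1]$. Take either $\phi(x)=\mathrm{sign}(2x-1)$ or $\phi(x)=\mathrm{clip}(\sqrt n(2x-1))$, and define
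$$f_{n,u}(x,y)=\frac12+\frac{\lambda_u}{2\sqrt n}\,\phi(x)\phi(y),\qquad \lambda_u=1-\frac{1-u}{\ell}.\tag{2}$$
For $|u|\le1/2$ and large $n$, these graphons belong to $\mathcal F_n$. The first choice of $\phi$ gives a two-block model, whose detection threshold is $\lambda=1$. The second gives a member of $\mathcal F_{\rm Lip}$. Both have edge density $1/2$, so $\theta=1/2$ follows the advice of Cheng et al. to impute at the network density. We abbreviate $\mathbb P_{f_{n,u}}$ to $\mathbb P_u$.

The estimators filter the centered adjacency matrix at its spectral edge. With $\mathrm i=\sqrt{-1}$, put
$$\zeta=1+\frac{1+\mathrm i}{\ell},\qquad z=\zeta+\zeta^{-1},\qquad G=(zI-X/\sqrt n)^{-1},\qquad R=-\mathrm{Im}\,[(2+\mathrm i)G],$$
and define
$$g_e(X)=\gamma\,\mathrm{clip}\big(n^{-\delta}R_e/\Psi\big),\qquad \hat{\mathbf P}(M_\pm|\mathbf A)=\tfrac12\pm g(X).\tag{3}$$
Both estimators commute with relabeling of the nodes. The factor $2+\mathrm i$ is chosen so that their ranking changes at $u=0$.

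### 3.2 A SCORE BASED ON SEVERAL IMPUTATION RATES

Fix $J\ge1$ and put $\rho_j=1-2^{-j}$. Obtain $Y^J$ from $X$ by keeping each entry with probability $\rho_J$ and otherwise replacing it by a fair sign. For $j=J,\dots,2$, obtain $Y^{j-1}$ from $Y^j$ in the same way, with fresh randomness and retention probability $\rho_{j-1}/\rho_j$. Then $(X,Y^j)$ has the law of $(X,X^{[-1]})$ for $K=2^j$.

For a model $M$, let $q=\hat{\mathbf P}(M|\mathbf A)-\frac12$. Let $q^j+\frac12$ be its debiased and truncated fit on $Y^j$, and let $q^0=0$. Let $\tilde t\in[-\frac12,\frac12]^N$ be a pilot estimate computed from $Y^1$. Writing $y=\rho_jY^j_e$, set
$$U^j_e=\tilde t_e+\frac{(1+y\tilde t_e)^2}{1-\rho_j^2}\Big(X_e-\frac{\tilde t_e+y}{1+y\tilde t_e}\Big).$$
The score is
$$V^*(M)=\frac14+\frac1N\Big(\|q\|^2-\langle q-q^J,\tilde t\rangle-\sum_{j=1}^J\langle q^j-q^{j-1},U^j\rangle\Big).\tag{4}$$
The conditional law behind $U^j$ is that of Bernoulli data fission (Leiner et al., 2025), used for networks by Ancell et al. (2025) and Wang and Wang (2026). The telescoping sum follows multilevel Monte Carlo (Giles, 2008).

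**Computational cost.** Each estimator in (3) requires one matrix inversion. The score (4) requires the pilot, $J+1$ fits of $M$, and $O(Jn^2)$ further operations. We use $J=O(\log n)$.

## 4 THEORETICAL JUSTIFICATION

We measure stability in expectation.

**Condition A.** *The model $M$ is $\alpha$-stable at $f$ if $\mathbb E_fQ_K(M)\le K^{-\alpha}$ for every $2\le K\le N$.*

For $\alpha>0$, Markov's inequality shows that this implies Condition 1 of Cheng et al., which requires $Q_K=O_p(K^{-\alpha})$. Our lower bounds therefore apply under their assumption. For $\alpha=0$, every model is stable.

**Theorem 1.** *Fix $\alpha\in[0,1)$, $\varepsilon>0$, and either choice of $\phi$. Let $\mathcal M=\{M_+,M_-\}$ and $r_n=n^{-(5+\alpha)/6-\varepsilon}$.*

*(a) For all large $n$, both models are $\alpha$-stable at $f_{n,u}$ for every $|u|\le1/2$.*

*(b) With the infimum taken over all scores,*
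$$\lim_{n\to\infty}\ \inf_V\ \sup_{|u|\le1/2}\mathbb P_u\big(\mathrm{Err}(V)>r_n\big)=1.$$

*(c) Every selection rule $\hat M$ satisfies*
$$\max_{u=\pm n^{-5\delta}}\mathbb P_u\Big(L(\hat M)-\min_{M\in\mathcal M}L(M)>r_n\Big)\ge\frac12-o(1).$$

For small $\varepsilon$, the quantity $r_n$ exceeds $1/n$ by a power of $n$. Part (c) says that, even when the graphon is one of two known functions, no rule asymptotically beats a coin toss at finding the better model.

The hard instances can also be placed inside a fixed graphon.

**Corollary 1.** *Fix $\alpha\in[0,1)$ and $\varepsilon>0$. There are two models with the following property. For every sequence of scores $V$, there is a graphon $f$ with countably many blocks, not depending on $n$, at which both models are $\alpha$-stable for every $n$ and*
$$\limsup_{n\to\infty}\mathbb P_f\big(\mathrm{Err}(V)>r_n\big)\ge\tfrac12.$$

For $\alpha\in[1/2,1)$, $K=N$ and small $\varepsilon$, this contradicts (1). Our lower bounds apply equally to folds of equal size; see the remark after Lemma S.3. Two steps in the proof of (1) are not justified. Lemma S.3 of Cheng et al. uses the false inequality $|x^2-y^2|\le(x-y)^2$, and their Lemma S.2 inserts a factor $1/(K-1)$ before a sum of covariances. Corollary 1 shows that the conclusion cannot be restored by changing the score.

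**Theorem 2.** *The following bounds hold for all large $n$, with $C$ depending only on $\alpha$.*

*(a) Let $\alpha\in[0,1)$, $\tilde t=0$ and $J=\lfloor\frac13\log_2n\rfloor$. If $f\in\mathcal F_n$ and $M$ is $\alpha$-stable at $f$, then*
$$\mathbb E_f|V^*(M)-L(M)-\Lambda|\le Cn^{-(5+\alpha)/6}.$$

*(b) Let $\alpha\in[0,1]$ and $J=\lfloor\log_2n\rfloor$, and use a least-squares block pilot. If $f\in\mathcal F_{\rm Lip}$ and $M$ is $\alpha$-stable at $f$, then*
$$\mathbb E_f|V^*(M)-L(M)-\Lambda|\le Cn^{-(1+\alpha)/2}\log^2n.$$

Neither score needs to know $\alpha$. For $\alpha<1$ and any fixed number of at least two $\alpha$-stable candidates, Theorems 1 and 2(a) identify the minimax accuracy on $\mathcal F_n$ as
$$n^{-(5+\alpha)/6+o(1)}.$$
Theorems 1 and 2(b) show that accuracy $n^{-1+o(1)}$ can be guaranteed on $\mathcal F_{\rm Lip}$ exactly when $\alpha\ge1$. All proofs are in the Appendix.

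## 5 CONCLUSIONS AND DISCUSSIONS

Stability with exponent below one does not permit validation at the rate $1/n$. The obstruction appears with two candidates and two communities, and more folds or more computation cannot remove it.

Some questions remain. On $\mathcal F_{\rm Lip}$, we have only placed the optimal exponent for $\alpha<1$ between $(1+\alpha)/2$ and $(5+\alpha)/6$. Our bounds concern additive error and do not rule out a selected loss whose ratio to the best loss tends to one. Finally, we have treated dense networks and imputation by fair bits; sparse networks would need different resolvent estimates.

# Appendix

## S.1 PROOF

Write $\mathbb P_{\rm ER}$ for the law under $f\equiv1/2$, under which $X$ is uniform on $\{\pm1\}^N$. Let $X^e$ be $X$ with the entry at $e$ flipped.

### S.1.1 PROOF OF LEMMA 1

**Comparison with erasures.** Write $2f-1=\kappa/\sqrt n$, so that $|\kappa|\le1$ and $\int\kappa(x,y)\,dy=0$. Given $\mu$, draw independent signs $Z_{ij}$ with means $\kappa(\mu_i,\mu_j)$. We may realize $X_e$ as $Z_e$ times an independent sign of mean $n^{-1/2}$. Let $O_e$ reveal $Z_e$ with probability $1/n$, independently of everything else, and reveal nothing otherwise. We claim that every bounded $F=F(\mu)$ satisfies
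$$\mathbb E\big(\mathbb E[F|X]\big)^2\le\mathbb E\big(\mathbb E[F|O]\big)^2.\tag{5}$$

Replace $X_e$ by $O_e$ one pair at a time. Conditionally on the observations at all other pairs, let $b=\mathbb EZ_e$ and $c=\mathrm{Cov}(F,Z_e)$. Regression on a binary variable is linear. Hence the conditional variance of $F$ explained by $X_e$ is $(c^2/n)/(1-b^2/n)$, while that explained by $O_e$ is $(c^2/n)/(1-b^2)$. Both are zero if $b^2=1$. The second is at least the first, which proves (5).

**Reduction to connectivity.** The revealed pairs form an Erdős–Rényi graph $\mathcal G$ with edge probability $1/n$. Given $O$, the density of $\mu$ is proportional to
$$\prod_{ij\in\mathcal G}\big(1+Z_{ij}\kappa(\mu_i,\mu_j)\big),$$
so distinct components are independent. If node $a$ lies in a tree component, successively integrating out leaves other than $a$ shows that $\mu_a$ is still uniform.

Take $F=\kappa(\mu_{a_1},\mu_{a_2})\kappa(\mu_{a_3},\mu_{a_4})$. Then $\mathbb E[F|O]=0$ unless each $a_i$ shares a component with some $a_j$, $j\ne i$, or lies in a component containing a cycle.

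Partition $\{1,2,3,4\}$ according to the components of the $a_i$. The connection or cycle events of different blocks are increasing and occur on disjoint edge sets. The BK inequality (van den Berg and Kesten, 1985) bounds the probability of such a disjoint occurrence by the product of the probabilities. With (5), this gives
$$\mathbb E\|\Gamma\|_F^2\le n^{-2}\sum_\pi\prod_{B\in\pi}\beta_{|B|}.\tag{6}$$
Here $\pi$ ranges over partitions of $\{1,2,3,4\}$ and, with $\mathcal C$ the component of node 1,
$$\beta_1=n\,\mathbb P(\mathcal C\text{ contains a cycle}),\qquad \beta_r=n\,\mathbb E|\mathcal C|^{r-1}\quad(r\ge2).$$

Let $\chi=\mathbb E|\mathcal C|$. We use two known bounds: $\chi\le Cn^{1/3}$ (Janson and Warnke, 2018, Theorem 1.3), and $\mathbb E|\mathcal C|^k\le(2k-3)!!\,\chi^{2k-1}$ (Aizenman and Newman, 1984). They give $\beta_r\le Cn^{2r/3}$ for $r=2,3,4$.

A given node $x$ lies on a cycle with probability at most $\sum_yn^{-1}\mathbb P(x\leftrightarrow y)=\chi/n$. If $\mathcal C$ contains a cycle, node 1 is joined to some node of that cycle by a path that uses none of its edges. The BK inequality therefore gives $\beta_1\le\chi^2\le Cn^{2/3}$. Every product in (6) is thus $O(n^{8/3})$, proving (a).

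**Total variation.** Let $\mathcal L$ be the density of $X$ under $\mathbb P_f$ with respect to $\mathbb P_{\rm ER}$, and put $\psi=\sqrt{\mathcal L}$. The density under $f^w$ is $T\mathcal L$, where the Markov operator $T$ multiplies the Fourier–Walsh coefficient at a set $B$ by $(1-w)^{|B|}$. Jensen's inequality gives $\sqrt{T\mathcal L}\ge T\psi$. Consequently,
$$\mathbb E_{\rm ER}\sqrt{\mathcal L\,T\mathcal L}\ \ge\ \sum_B(1-w)^{|B|}\hat\psi(B)^2\ \ge\ 1-\frac w4\sum_e\mathbb E_{\rm ER}\big(\psi(X)-\psi(X^e)\big)^2.$$

Write $\mathcal L=\mathcal L_{-e}(1+h_eX_e)$, where $\mathcal L_{-e}$ is the density of the other entries $X_{-e}$ and $h_e=\mathbb E_f[X_e|X_{-e}]=\mathbb E_f[t_e|X_{-e}]$. Then
$$\big(\psi(X)-\psi(X^e)\big)^2=2\mathcal L_{-e}\big(1-\sqrt{1-h_e^2}\big)\le2\mathcal L_{-e}h_e^2.$$
Since $\mathrm{TV}^2\le2(1-\mathbb E_{\rm ER}\sqrt{\mathcal L\,T\mathcal L})$, we obtain
$$\mathrm{TV}^2\le w\sum_e\mathbb E_fh_e^2\le w\,\mathbb E_f\big\|\mathbb E_f[t|X]\big\|^2\le w\,\mathbb E_f\|\Gamma\|_F.$$
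The last step uses $\Gamma\succeq\mathbb E_f[t|X]\,\mathbb E_f[t|X]^T$. Part (b) now follows from (a). $\square$

### S.1.2 PROOF OF THEOREM 1

Lemmas S.1 and S.2 control the resolvent. Lemma S.3 gives stability, and Lemma S.4 computes the difference of the two losses.

We write $Y\prec y$, or $Y=O_\prec(y)$, if for all $a,D>0$ we have $\mathbb P(|Y|>n^ay)\le n^{-D}$ for large $n$, uniformly in the indices and parameters involved. Our choices satisfy
$$\ell\Psi=n^{-6\delta},\qquad \ell^{-1}\le n^{-6\delta},\qquad \eta:=\mathrm{Im}\,z=\ell^{-1}(1-|\zeta|^{-2})\asymp\ell^{-2}.\tag{7}$$

We use the following case of the anisotropic local law (Ajanki et al., 2017, Theorem 1.13 and Remark 1.1). Let $W$ be real symmetric with zero diagonal. Suppose that its entries above the diagonal are independent and centered, have variance $1/(n-1)$, and are bounded by $C/\sqrt n$. Let $m(z)=\int(z-x)^{-1}d\rho_{\rm sc}(x)$, where $\rho_{\rm sc}$ is the semicircle law. If $\mathrm{Re}\,z\to2$ and $\eta\ge n^{-2/3}$, then for deterministic real vectors $x,y$ of norm at most one,
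$$x^T(z-W)^{-1}y-m(z)\,x^Ty\ \prec\ \sqrt{\frac{|\mathrm{Im}\,m(z)|}{n\eta}}+\frac1{n\eta}.\tag{8}$$
The additional term in their statement is at most $1/(n\eta)$ near the extreme edge. For our $z$, we have $m(z)=1/\zeta$ and $|\mathrm{Im}\,m(z)|\le1/\ell$, so the right side of (8) is $O(\Psi)$.

**Lemma S.1.** *Let the $X_{ij}$, $i<j$, be independent signs with deterministic means $|t_{ij}|\le n^{-1/2}$. Let $H$ be real symmetric, with $H_{ij}=(X_{ij}-t_{ij})/\sqrt n$ for $i\ne j$ and deterministic diagonal entries $|H_{ii}|\le1/n$. For deterministic real $x,y$ of norm at most one,*
$$x^T(z-H)^{-1}y=x^Ty/\zeta+O_\prec(\Psi).$$

*Proof.* Apply (8) to $W_{ij}=(X_{ij}-t_{ij})/\sqrt{(n-1)(1-t_{ij}^2)}$, and write $G_W=(z-W)^{-1}$. The matrix $E=H-W$ has diagonal entries $O(1/n)$ and independent centered off-diagonal entries bounded by $Cn^{-3/2}$. Hoeffding's inequality and a net of the unit sphere give $\|E\|_{\rm op}\prec1/n$. Hence $\|G_WE\|_{\rm op}\prec\ell^2/n\le n^{-1/3}$.

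By (7), (8) and the spectral theorem,
$$\|G_Wx\|^2=\frac{|\mathrm{Im}\,x^TG_Wx|}{\eta}\prec\ell,$$
and likewise for $y$. Since $G_W$ is symmetric, the identity
$$(z-H)^{-1}-G_W=G_WE(I-G_WE)^{-1}G_W$$
shows that replacing $W$ by $H$ changes the bilinear form by $O_\prec(\ell/n)$. Finally, $\ell/n\le\Psi$. $\square$

**Lemma S.2.** *For $|u|\le1/2$, the density $\mathcal L_u$ of $X$ under $\mathbb P_u$ satisfies $\mathbb E_{\rm ER}\mathcal L_u^2\le\sqrt{2\ell}$. Under both $\mathbb P_{\rm ER}$ and $\mathbb P_u$,*
$$G_{ii}\prec1,\qquad G_{ij}\prec\Psi\quad(i\ne j).\tag{9}$$

*Proof.* We use the sub-Gaussian second-moment calculation of Perry et al. (2018). Let $s_i=\phi(\mu_i)\phi(\mu_i')$, where $\mu'$ is an independent copy of $\mu$. The $s_i$ are independent, centered and bounded by one. With $Z$ an independent standard normal variable, Hoeffding's lemma gives
$$\mathbb E_{\rm ER}\mathcal L_u^2=\mathbb E\prod_{i<j}\Big(1+\frac{\lambda_u^2s_is_j}{n}\Big)\le\mathbb Ee^{\lambda_u^2(\sum s_i)^2/(2n)}=\mathbb Ee^{\lambda_uZ\sum s_i/\sqrt n}\le(1-\lambda_u^2)^{-1/2}\le\sqrt{2\ell}.$$
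Under $\mathbb P_{\rm ER}$, (9) is Lemma S.1 with $t=0$. It transfers to $\mathbb P_u$ by the Cauchy–Schwarz inequality. $\square$

**Lemma S.3.** *Uniformly in $|u|\le1/2$ and $2\le K\le n^3$,*
$$\mathbb E_u\max_{k\le K}\|g(X)-g(X^{[-k]})\|^2\le Cn^\delta\gamma^2\ell\,(1+N/K).$$

*Proof.* First work under $\mathbb P_{\rm ER}$, and let $\|\cdot\|_r$ denote its $L^r$ norm. Both $X$ and $X^e$ are uniform, so their resolvents $G$ and $G^e$ satisfy (9). For pairs $e=\{i,j\}$ and $e'=\{a,b\}$, the resolvent identity gives
$$|G_{ab}-G^e_{ab}|\le\frac2{\sqrt n}\big(|G_{ai}||G^e_{jb}|+|G_{aj}||G^e_{ib}|\big)\prec n^{-1/2}\Psi^{2-|e\cap e'|}.$$
Clipping is bounded and 1-Lipschitz, and the factor $n^{-\delta}$ in (3) absorbs the small power in the definition of $\prec$. Thus, for each fixed $r\ge1$,
$$\|g_{e'}(X)-g_{e'}(X^e)\|_{2r}\le C_r\gamma n^{-1/2}\Psi^{1-|e\cap e'|}.$$
Summing squares over $e'$ yields
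$$\sum_{e'}\|g_{e'}(X)-g_{e'}(X^e)\|_{2r}^2\le\frac{C_r\gamma^2}{n}\big(N\Psi^2+2n+\Psi^{-2}\big)\le C_r\gamma^2\ell.\tag{10}$$

Fix a set $S$ of pairs, and let $X'$ be $X$ with the entries in $S$ resampled. For a real function $F$, expand $F-\mathbb E[F|X_{S^c}]$ into martingale differences by revealing the entries of $S$. The difference at $e$ has $L^{2r}$ norm at most $\|F(X)-F(X^e)\|_{2r}$. Burkholder's and Minkowski's inequalities, applied to both $X$ and $X'$, give
$$\|F(X)-F(X')\|_{2r}^2\le C_r\sum_{e\in S}\|F(X)-F(X^e)\|_{2r}^2.$$
Apply this to each $g_{e'}$ and use (10). The $L^r$ norm of $\|g(X)-g(X')\|^2$ is then at most $C_r|S|\gamma^2\ell$.

The folds are independent of $X$, and their sizes have $L^r$ norm at most $C_r(1+N/K)$. So $Z_k=\|g(X)-g(X^{[-k]})\|^2$ satisfies $\|Z_k\|_r\le C_r\gamma^2\ell(1+N/K)$ for every fixed $r$. Finally,
$$\mathbb E_u\max_kZ_k\le\Big(\sum_k\mathbb E_{\rm ER}[\mathcal L_uZ_k^r]\Big)^{1/r}\le\big(K\|\mathcal L_u\|_2\big)^{1/r}\max_k\|Z_k\|_{2r}.$$
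Since $K\|\mathcal L_u\|_2\le n^4$, taking $r=4/\delta$ completes the proof. $\square$

*Remark.* The two properties of the folds used here also hold for folds of equal size, up to rounding.

**Lemma S.4.** *Let $h(u)=u/((2-u)^2+1)$ and $B_n=\frac12\gamma n^{1-\delta}\sqrt\ell=\frac18n^{(7-\alpha)/6-3\delta}$. Under $\mathbb P_u$, uniformly in $|u|\le1/2$,*
$$\langle g(X),t\rangle=B_n\big(h(u)+O_\prec(n^{-6\delta})\big).$$

*Proof.* We treat the signal as a rank-one deformation, as in Knowles and Yin (2013). Let $v_i=\phi(\mu_i)/\sqrt n$. The set where $|\phi|<1$ has length at most $n^{-1/2}$, so $\|v\|^2=1+O_\prec(n^{-1/2})$.

Given $\mu$, the matrix $H=X/\sqrt n-\lambda_uvv^T$ satisfies the assumptions of Lemma S.1. Hence
$$s:=v^T(z-H)^{-1}v=1/\zeta+O_\prec(\Psi).$$
Since $\zeta-\lambda_u=(2-u+\mathrm i)/\ell$, the Sherman–Morrison formula gives
$$v^TGv=\frac1{s^{-1}-\lambda_u}=\ell\Big(\frac1{2-u+\mathrm i}+O_\prec(\ell\Psi)\Big).$$
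We have $-\mathrm{Im}\frac{2+\mathrm i}{2-u+\mathrm i}=h(u)$. By (7), it follows that $v^TRv=\ell(h(u)+O_\prec(n^{-6\delta}))$.

By (9), the probability that any entry in (3) is clipped is smaller than every power of $1/n$. When no entry is clipped,
$$\langle g,t\rangle=\frac{\gamma n^{-\delta}\lambda_u\sqrt n}{2\Psi}\Big(v^TRv-\sum_iv_i^2R_{ii}\Big)=\frac{B_n\lambda_u}{\ell}\big(v^TRv+O_\prec(1)\big).$$
The result follows from $\lambda_u=1+O(1/\ell)$ and (7). $\square$

*Proof of part (a).* The entries of $\hat{\mathbf P}(M_\pm|\mathbf A)-\hat{\mathbf P}_k(M_\pm)$ have absolute value at most $3\gamma$. For $K\le n^{1/3}$, therefore, $Q_K\le9\gamma^2\le K^{-\alpha}$.

For $n^{1/3}<K\le N$, debiasing changes each entry by at most $2\gamma/K$. Lemma S.3 gives
$$\mathbb E_uQ_K\le\frac{Cn^\delta\gamma^2\ell}{K}+\frac{8\gamma^2}{K^2}\le\frac{Cn^{(1-\alpha)/3-3\delta}}{K}\le Cn^{-3\delta}K^{-\alpha}.\tag{11}$$
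This is at most $K^{-\alpha}$ for large $n$.

*Proof of parts (b) and (c).* Since $L(M_\pm)=N^{-1}\|\pm g-t/2\|^2$,
$$\Delta:=L(M_-)-L(M_+)=\frac2N\langle g,t\rangle.$$
Put $u_j=jn^{-5\delta}$ and
$$d_n=\frac{2B_nn^{-5\delta}}{5N}\asymp n^{-(5+\alpha)/6-8\delta},$$
so that $r_n=o(d_n)$. For each fixed integer $j$, Lemma S.4 shows that
$$\Delta/d_n\to j\quad\text{in }\mathbb P_{u_j}\text{-probability}.\tag{12}$$

If $u'<u$, then $f_{n,u'}=(f_{n,u})^w$ with $w=1-\lambda_{u'}/\lambda_u\le2(u-u')/\ell$. For fixed $j,j'$, Lemma 1(b) therefore gives
$$\mathrm{TV}(\mathbb P_{u_j},\mathbb P_{u_{j'}})=O(n^{-\delta/2}).\tag{13}$$

Fix an integer $b\ge1$, and let $\hat\Delta=V(M_-)-V(M_+)$. The events $E_j=\{|\hat\Delta-jd_n|<d_n/2\}$, $1\le j\le b$, are disjoint. By (13), some $j$ has $\mathbb P_{u_j}(E_j)\le1/b+o(1)$. Since $|\hat\Delta-\Delta|\le2\,\mathrm{Err}(V)$, (12) implies
$$\mathbb P_{u_j}(\mathrm{Err}(V)\le r_n)\le\mathbb P_{u_j}(E_j)+o(1)\le1/b+o(1).$$
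The $o(1)$ terms do not depend on $V$, and $b$ is arbitrary. This proves (b).

By (12), with probability tending to one, $M_+$ is better by more than $r_n$ under $u_1$, and $M_-$ is better by more than $r_n$ under $u_{-1}$. By (13),
$$\mathbb P_{u_1}(\hat M=M_-)+\mathbb P_{u_{-1}}(\hat M=M_+)\ge1-o(1).$$
This proves (c). $\square$

### S.1.3 PROOF OF COROLLARY 1

**The graphons.** Split $[0,1)$ into intervals $I_j$ of length $2^{-j-1}$, $j\ge0$. For $j\ge1$, let $m_j=2^{j^2}$ and $n_j=2^{j+1}m_j$, so that $m_j=n_j^{1-o(1)}$. Given signs $\sigma=(\sigma_j)_{j\ge1}$, define $f_\sigma$ as follows:

- On $I_j^2$, $j\ge1$, it is the two-block graphon $f_{m_j,u}$ with $u=\sigma_jm_j^{-5\delta}$, with its arguments rescaled to $I_j$.
- On $I_0\times I_j$ and $I_j\times I_0$, $j\ge1$, it equals $2^{-j}$.
- Elsewhere it equals $1/2$.

Its degree function equals $\frac14+2^{-j-1}$ on $I_j$, $j\ge1$, and $\frac5{12}$ on $I_0$.

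**The models.** For $n=n_j$ with $j$ large, write $m=m_j$. Let $\hat S$ be the set of nodes whose degree, divided by $n-1$, is within $2^{-j-3}$ of $\frac14+2^{-j-1}$. If $\big||\hat S|-m\big|\le m^{3/5}$, the two models apply (3), with size parameter $|\hat S|$, to the subgraph on $\hat S$. They return $1/2$ on all other pairs. In every other case, including all other $n$, they return $1/2$ everywhere.

Let $S=\{i:\mu_i\in I_j\}$ and fix $m^{1/3}<K\le N$. Imputation shifts the degree function by at most $1/K=o(2^{-j})$. By binomial tail bounds, outside an event of probability $O(n^{-10})$, we have $\big||S|-m\big|\le m^{3/5}$, and $\hat S=S$ for $\mathbf A$ and for all $\mathbf A^{[-k]}$.

Condition on the interval containing each $\mu_i$, and suppose that $\big||S|-m\big|\le m^{3/5}$. The subgraph on $S$ then has graphon $f_{|S|,u'}$. Matching the amplitudes in (2) gives
$$u'=\sigma_jm^{-5\delta}+O(m^{1/3-4\delta}m^{-2/5})=\sigma_jm^{-5\delta}+O(m^{-6\delta}).\tag{14}$$

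**Stability.** For $K\le m^{1/3}$, the entrywise bound gives $Q_K\le\frac9{16}(m/2)^{-\alpha/3}\le K^{-\alpha}$. For larger $K$, apply Lemma S.3 to the subgraph on $S$, noting that $K\le N\le|S|^3$. As in (11),
$$\mathbb EQ_K\le Cm^{-3\delta}K^{-\alpha}+O(n^{-10})\le K^{-\alpha}$$
for large $j$, uniformly in $\sigma$. At the remaining sample sizes, $Q_K=0$.

**The error.** By Lemma S.4 and (14), with probability $1-o(1)$ the loss difference $\Delta$ has sign $\sigma_j$ and
$$|\Delta|\ge n^{-(5+\alpha)/6-8\delta-o(1)}>2r_n.$$
Given the intervals, the edges outside the subgraph on $S$ are independent of that subgraph, and their law does not involve $\sigma_j$. By Lemma 1(b) and (14), flipping $\sigma_j$ changes the law of $\mathbf A$ by $o(1)$ in total variation, uniformly in the other signs.

Now draw the signs independently and uniformly. At size $n_j$, the rule $M_V$ picks the worse model, with a loss gap above $2r_{n_j}$, with average probability at least $1/2-o(1)$. On this event $\mathrm{Err}(V)>r_{n_j}$. The reverse Fatou lemma gives
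$$\mathbb E_\sigma\limsup_{j\to\infty}\mathbb P_{f_\sigma}\big(\mathrm{Err}(V)>r_{n_j}\big)\ge\tfrac12,$$
so some fixed $\sigma$ has the required property. $\square$

### S.1.4 PROOF OF THEOREM 2

Write $D^j=q^j-q^{j-1}$. Since $L(M)+\Lambda=\frac14+N^{-1}(\|q\|^2-\langle q,t\rangle)$,
$$N\big(V^*(M)-L(M)-\Lambda\big)=\langle q-q^J,t-\tilde t\rangle-\sum_{j=1}^J\langle D^j,U^j-t\rangle.\tag{15}$$
Condition A gives $\mathbb E\|q-q^j\|^2\le N2^{-j\alpha}$, and this also holds trivially for $j=0$. Hence $\mathbb E\|D^j\|^2\le CN2^{-j\alpha}$.

Condition on $\mu$ and $Y^j,\dots,Y^1$, which fixes $D^j$ and $\tilde t$. The arrays $Y^{j-1},\dots,Y^1$ were generated from $Y^j$ with fresh randomness. The $X_e$ are therefore conditionally independent. With $y=\rho_jY^j_e$, Bayes' formula gives their means and variances as
$$\frac{t_e+y}{1+yt_e}\qquad\text{and}\qquad\frac{(1-t_e^2)(1-\rho_j^2)}{(1+yt_e)^2}.$$
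Thus $U^j_e$ has conditional mean
$$t_e-\frac{y\,(t_e-\tilde t_e)^2}{1+yt_e}.$$
Because $|t_e|,|\tilde t_e|\le1/2$ and $1-\rho_j^2\ge2^{-j}$, its conditional variance is at most $C2^j$. It follows that
$$\mathbb E|\langle D^j,U^j-t\rangle|\le C\sqrt N\,2^{j(1-\alpha)/2}+2\,\mathbb E\sum_e|D^j_e|(t_e-\tilde t_e)^2.\tag{16}$$

*Part (a).* Here $\tilde t=0$ and $t_e^2\le1/n$. The last term of (16) is at most $2n^{-1}\sqrt N\,\mathbb E\|D^j\|$, so it is absorbed by the first. Summing the geometric series gives $C\sqrt N\,n^{(1-\alpha)/6}$.

The vector $d=q-q^J$ is conditionally independent of $\mu$ given $X$. Hence
$$\mathbb E[\langle d,t\rangle^2\mid X,d]=d^T\Gamma d\le\|d\|^2\|\Gamma\|_F.$$
By Cauchy–Schwarz and Lemma 1(a),
$$\mathbb E|\langle d,t\rangle|\le\big(\mathbb E\|d\|^2\ \mathbb E\|\Gamma\|_F\big)^{1/2}\le C\big(N2^{-J\alpha}n^{1/3}\big)^{1/2}\le C\sqrt N\,n^{(1-\alpha)/6}.$$
Dividing (15) by $N$ proves (a).

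*Part (b).* The array $Y^1$ is a sample from the Lipschitz graphon $\frac12+\frac12(f-\frac12)$. For Lipschitz graphons, the least-squares estimator $\hat p$ with $\lceil\sqrt n\rceil$ blocks has expected mean squared error $O(\log n/n)$ (Gao et al., 2015). Let $\tilde t$ be $4(\hat p-\frac12)$ truncated to $[-\frac12,\frac12]$. Then $\mathbb E\|t-\tilde t\|^2\le Cn\log n$.

Since $|D^j_e|\le1$, the sum of (16) over $j$ is at most
$$CJ\big(\sqrt N\,n^{(1-\alpha)/2}+n\log n\big).$$
By Cauchy–Schwarz, the first term of (15) has expected absolute value at most $C(Nn^{1-\alpha}\log n)^{1/2}$. Dividing by $N$ proves (b). $\square$
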